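# ACCESSIBILITY IN PSEUDOSPECTRA: HOW FAR AN EIGENVALUE MUST TRAVEL, AND HOW FAR IT CAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each point of the 2-norm $\epsilon$-pseudospectrum of a complex $n\times n$ matrix $A$ is joined to an eigenvalue by a path inside the pseudospectrum. We show that a path of length $O((\|A\|+\epsilon)\sqrt{\log 2n})$ always exists. This order is optimal, even for the rightmost points of the pseudospectrum of a nonderogatory nilpotent matrix. We then study the path of a single eigenvalue of $A+tE$ for $0\le t\le1$. When $\|A\|,\|E\|\le1$ and $\operatorname{rank}E\le k\le n$, its greatest possible length lies between constant multiples of $k\sqrt n$ and $k\sqrt{n\min\{k,\log 2n\}}$. The worst case thus has order $\sqrt n$ for each fixed rank. For unrestricted rank it has order $n^{3/2}$, up to a factor $\sqrt{\log 2n}$.

**Key words.** pseudospectrum, accessibility, pseudospectral abscissa, eigenvalue trajectory, root locus, subharmonic function

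**AMS subject classifications.** Primary, 15A18, 47A55; Secondary, 30E10, 31A05

## 1. Introduction

The $\epsilon$-pseudospectrum $\Lambda_\epsilon(A)$ collects the eigenvalues of the complex matrices $A+E$ with $\|E\|\le\epsilon$, in the operator 2-norm. Burke, Lewis, and Overton showed that each of its points is accessible from the strict pseudospectrum, every component of which contains an eigenvalue [2, Thms. 4.4 and 5.1]. The resulting paths to the spectrum underlie their bisection test for the pseudospectral abscissa and their count of its maximizers. The argument gives no control over the length of these paths. We ask two questions about that length.

The first is how far an eigenvalue *must* travel to reach a given point of the pseudospectrum. For an $n\times n$ matrix we prove that length

$$C(\|A\|+\epsilon)\sqrt{\log 2n}$$

suffices, where $C$ is an absolute constant. Only the constant can be improved. For every large $n$ there is a nonderogatory nilpotent matrix, with $\|A\|+\epsilon=1$, for which every path in $\Lambda_\epsilon(A)$ from the spectrum to a rightmost point has length at least $c\sqrt{\log n}$. The accessibility theorem therefore has no dimension-free quantitative form.

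The second is how far an eigenvalue *can* travel when the matrix moves along a straight line. Let $L(n,k)$ be the supremum of the lengths of continuous eigenvalue paths of $A+tE$, $0\le t\le1$, over matrices with $\|A\|,\|E\|\le1$ and $\operatorname{rank}E\le k$. Counting crossings with lines gives $L(n,k)=O(kn)$. We prove

$$c\,k\sqrt n\ \le\ L(n,k)\ \le\ C\,k\sqrt{n\min\{k,\log 2n\}}\qquad(1\le k\le n).\tag{1.1}$$

This determines the order for each fixed rank, and in particular for one branch of a root locus ($k=1$). For unrestricted rank it determines the exponent, $3/2$. When $k$ grows with $n$, a gap of at most $\sqrt{\log 2n}$ remains, which we have not closed.

Sections 2 and 3 fix notation and review earlier work. In section 4 we construct short paths, with a bound that also reflects the area of the pseudospectrum. Section 5 shows that this bound is sharp. We prove the upper bound in (1.1) in section 6. In section 7 we obtain the lower bound by making an eigenvalue follow a Hilbert curve.

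## 2. Notation

We write $\mathbf M^n$ for the complex $n\times n$ matrices, $\Lambda(A)$ for the spectrum, and $g(z)=\sigma_{\min}(A-zI)$. For $\epsilon>0$, the *pseudospectrum* and *strict pseudospectrum* are

$$\Lambda_\epsilon=\{z:g(z)\le\epsilon\},\qquad \Lambda'_\epsilon=\{z:g(z)<\epsilon\}.$$

The first is the closure of the second and lies in the disk $|z|\le\|A\|+\epsilon$ [2, section 4]. The largest real parts of points of $\Lambda(A)$ and $\Lambda_\epsilon$ are denoted $\alpha$ and $\alpha_\epsilon$.

The *access distance* $d_\epsilon(z)$ is the infimum of the lengths of paths in $\Lambda_\epsilon$ from $z$ to $\Lambda(A)$. A *trajectory* of $A+tE$ is a continuous function $\lambda:[0,1]\to\mathbf C$ with $\lambda(t)\in\Lambda(A+tE)$. Length always means total variation, so an arc traversed twice counts twice.

We write $D(z,r)$ for an open disk and $|S|$ for the area of a set $S$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. For a polynomial $p$, the sum of the moduli of its coefficients is $\|p\|_1$.

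Section 6 uses three classical results.

* *Bloch's theorem.* If $h$ is holomorphic on $D(0,1)$, its image contains a disk of radius $c|h'(0)|$.
* *The Hadamard representation* [6, Chap. 4]. Suppose $V\not\equiv-\infty$ is subharmonic on $\mathbf C$, and $V(z)\le N\log|z|+O(1)$ at infinity. Then its Riesz measure $\mu$ has mass at most $N$, and $V(z)$ differs by a constant from $\int\log(|z-w|/\max\{1,|w|\})\,d\mu(w)$.
* *The weak-type inequality for the Beurling transform* [15, Chap. II]. For a finite positive measure $\mu$ and $x>0$,

$$\Big|\Big\{z\notin\operatorname{supp}\mu:\Big|\int\frac{d\mu(w)}{(z-w)^2}\Big|>x\Big\}\Big|\le\frac{C\mu(\mathbf C)}{x}.\tag{2.1}$$

Inequality (2.1) follows from the usual version for integrable densities by averaging $\mu$ over disks of radius $r\downarrow0$. This leaves the transform unchanged at distance greater than $r$ from the support.

## 3. Related ideas

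Cornean, Garde, Jensen, and Knörr [3] prove that the resolvent norm grows at least quadratically in some direction from any point outside the spectrum of a matrix. They use this to join each point of the strict pseudospectrum to an eigenvalue by a polygonal path, but do not estimate its length. Quadratic growth also starts our construction. Our main tool, Lemma 4.1, is in the spirit of Landis' growth lemma [8] and of the path estimates of Lewis, Rossi, and Weitsman [9].

Pal and Yakubovich [11, Thm. 4.1] show that pseudospectra of nilpotent matrices can approximate essentially arbitrary shapes, without bounding the dimension needed. We borrow their idea of restricting an operator on a function space to the kernel of one of its powers. Our addition is a dimension bound whose exponent has the optimal order. Pendyala [13] uses a maze of alternating gates to obtain a lower bound, also of order $\sqrt{\log n}$, for a different path problem posed by Erdős for polynomial lemniscates. The gate count in our Example 1 is of the same kind.

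Qualitative properties of eigenvalue trajectories are studied in [7, 14]. Parusiński and Rainer [12] bound the variation of a root of a smooth family of polynomials, with an unspecified constant depending on the degree. For a segment of matrices, the best earlier bound we know is the following routine one. If an eigenvalue of $A+tE$ is imaginary, then the Lyapunov operator of $A+tE$ is singular, and its determinant has degree at most $2kn$ in $t$. Applying this to almost every line, Crofton's formula gives $L(n,k)=O(kn)$. Lengths of lemniscates are estimated in the same way [4]. Such counts include all the eigenvalues at once, whereas we exploit the fact that a single trajectory has only one point for each $t$.

The construction in section 7 draws on three known devices: economical numberings of a square grid [10], truncated multipole expansions [5], and determinantal representations of bivariate polynomials whose size is linear in the degree [1].

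## 4. Short paths to the spectrum

We begin by showing that a subharmonic function can be followed out of a set of small area along a short path.

**LEMMA 4.1 (escape).** *Let $O\subset\mathbf C$ be bounded and open. Suppose $v$ is continuous on $\operatorname{cl}O$, and is smooth and subharmonic on $O$, with $0<v\le3$ there. If $z\in O$ and $v(z)=1$, then some path of length at most $30|O|^{1/2}$ runs from $z$, through $O$, to a point of $\partial O$ where $v>0$.*

*Proof.* Call a point of $\partial O$ where $v>0$ an *exit*. Put $\tau=10|O|^{1/2}$, and suppose that no path of length at most $3\tau$ reaches an exit. Let $d(w)$ be the infimum of the lengths of paths in $O$ from $z$ to $w$. For $\beta>0$, the set

$$K_\beta=\{w\in O:d(w)\le2\tau,\ v(w)\ge\beta\}$$

is compact. Indeed, if it accumulated at a point of $\partial O$, a short segment toward that point would lead to an exit.

We first find a short level curve. The function $\chi=\min\{1,(2-d/\tau)_+\}$ is locally Lipschitz on $O$, with $|\nabla\chi|\le1/\tau$. Multiply $\Delta v\ge0$ by $(v-\beta)_+\chi^2$, which is supported in $K_\beta$. Integration by parts and the Cauchy–Schwarz inequality give

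$$\int_{\{v>\beta\}}\chi^2|\nabla v|^2\le4\int_O(v-\beta)_+^2|\nabla\chi|^2\le\frac{36|O|}{\tau^2}.$$

Letting $\beta\downarrow0$, we deduce $\int_{\{d<\tau\}}|\nabla v|\le6|O|/\tau<\tau/8$. By the coarea formula and Sard's theorem, we can fix a regular value $\beta\in(0,1/2)$ for which $\{v=\beta,\ d<\tau\}$ has length less than $\tau/4$.

Consider a component of $O\cap\{v=\beta\}$ that meets $\{d<\tau/2\}$. By compactness of $K_\beta$, we can follow it for length $\tau/4$ within $\{d<\tau\}$, so it must close up. These components are therefore smooth Jordan curves, of total length less than $\tau/4$. They are finite in number, since each meets $K_\beta$. We call them *loops*.

Let $W$ be the component of $O\cap\{v>\beta\}$ containing $z$. We claim that $\operatorname{cl}W$ contains a point $p\in\partial O$ with $|p-z|<\tau/4$. If not, the function equal to $v-\beta$ on $W$ and to zero elsewhere is subharmonic on $D(z,\tau/4)$. The mean value inequality then gives the contradiction

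$$\frac12<1-\beta\le\frac{3|O|}{\pi(\tau/4)^2}=\frac{48}{100\pi}.$$

Since $W$ is connected, $z$ and $p$ lie on the same side of every loop.

Now walk along the segment from $z$ to $p$. On meeting a loop, follow it to its last point on the segment, and then resume. We arrive at the loop from the side containing $z$, and leave it into the side containing $p$. These sides coincide, so $v>\beta$ again just after we leave. Each loop is used at most once, so the length walked stays below $\tau/2$. Consequently every component of $O\cap\{v=\beta\}$ that we meet is a loop, and the walk stays in $\{v\ge\beta\}$. It reaches $\partial O$ at $p$ or earlier, necessarily at an exit. This is a contradiction. ∎

We apply the lemma repeatedly to climb toward a pole of the resolvent.

**THEOREM 4.2 (short accessibility).** *Let $A\in\mathbf M^n$ and $\epsilon>0$, and put $\nu=\|A\|+\epsilon$ and $a=|\Lambda_\epsilon|$. Every $z_0\in\Lambda_\epsilon$ is joined to an eigenvalue by a path that lies in $\Lambda'_\epsilon$, except possibly for its initial point, and has length at most*

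$$C\sqrt{a\log\frac{9n\nu^2}{a}}.\tag{4.1}$$

*In particular, $d_\epsilon(z_0)\le C\nu\sqrt{\log2n}$.*

*Proof.* We scale so that $\nu=1$, whence $a\le\pi$. The last assertion follows from (4.1), because $x\log(9n/x)$ increases on $(0,\pi]$.

We may suppose $z_0\notin\Lambda(A)$. Choose a vector $b$ with $\|b\|=g(z_0)$ and $\|(A-z_0I)^{-1}b\|=1$, and define

$$x(z)=(A-zI)^{-1}b,\qquad F(z)=\|x(z)\|^2.$$

The poles of the rational function $x$ are eigenvalues. Setting $F=\infty$ there makes $F$ continuous with values in $(0,\infty]$. Since $g\le g(z_0)F^{-1/2}$, the set $\{F>1\}$ lies in $\Lambda'_\epsilon$.

Away from the poles, $\log F$ is smooth and subharmonic. Differentiating $(A-zI)x=b$ gives $(A-zI)x'=x$, so

$$\Delta F=4\|x'\|^2\ge F\qquad(|z|\le1).\tag{4.2}$$

We use two kinds of step.

*Additive steps.* Suppose $F(z)=1+\eta$ with $\eta>0$. Put

$$v(w)=\frac2\eta\Big(F(w)-1-\frac\eta2-\frac{|w-z|^2}4\Big),\qquad O=\{v>0,\ F<1+2\eta\}.$$

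By (4.2), Lemma 4.1 (escape) applies. It gives a path through $O$, of length at most $30|O|^{1/2}$, to a point where $F=1+2\eta$. Here

$$O\subset\{1+\eta/2<F<1+2\eta\}\cap D(z,\sqrt{6\eta}).\tag{4.3}$$

*Logarithmic steps.* Suppose $\log F(z)=h>0$. Put $v=(2/h)\log F-1$ and $O=\{h/2<\log F<2h\}$. The lemma now leads to a point where $\log F=2h$. For $w\in O$,

$$|\det(A-wI)|\le2^{n-1}g(w)\le2^ne^{-h/4}.$$

Thus $w$ is within $2e^{-h/(4n)}$ of an eigenvalue, and

$$|O|\le4\pi n\,e^{-h/(2n)}.\tag{4.4}$$

By (4.2), $z_0$ is not a local maximizer of $F$. Hence for large integers $r$ there are points $z_r\to z_0$ with $F(z_r)=1+2^{-r}$. Starting at $z_r$, take additive steps with $\eta=2^{-r},\ldots,1/2$, and then logarithmic steps with $h=2^j\log2$ for $j=0,1,\ldots$. Each point of $\Lambda_\epsilon$ lies in at most four of the sets $O$, so their areas sum to at most $4a$.

Put $\ell=\log(9n/a)>1$. By (4.3), the steps with $\eta\le a$ have total length at most $C\sqrt a$. The same holds for the steps with $h\ge2n\ell$, since by (4.4) their successive areas are at most

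$$4\pi n\Big(\frac a{9n}\Big)^{2^i}\le2^{1-i}a\qquad(i=0,1,\ldots).$$

At most $C\ell$ steps remain, and by the Cauchy–Schwarz inequality their total length is at most $C\sqrt{a\ell}$. The whole path therefore has length at most $S=C\sqrt{a\ell}$, and it converges to a pole.

Parametrize this path by arc length, and extend it by a constant to obtain $\gamma_r:[0,S]\to\mathbf C$. During the additive step with parameter $\eta$, the arc length $s$ is at most $C\sqrt\eta$, while $F\ge1+\eta/2$. During the logarithmic steps, $F\ge\sqrt2$. Hence

$$F(\gamma_r(s))\ge1+c\min\{s^2,1\}.$$

By the Arzelà–Ascoli theorem, a subsequence converges uniformly to a 1-Lipschitz path from $z_0$ to a pole. The limit satisfies the same inequality, so it lies in $\Lambda'_\epsilon$ for $s>0$. ∎

An eigenvalue can actually be steered along this path. The matrix $E(z)=-b\,x(z)^*/F(z)$, taken to be zero at the poles, varies continuously along it. It has norm at most $\epsilon$ and satisfies $z\in\Lambda(A+E(z))$.

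Applying the theorem at a rightmost point shows that a pseudospectrum cannot reach far while having very small area.

**COROLLARY 4.3 (abscissa and area).** *In the notation of Theorem 4.2,*

$$(\alpha_\epsilon-\alpha)^2\le Ca\log(9n\nu^2/a).$$

## 5. Winding pseudospectra

To show that these bounds are sharp, we need pseudospectra that stay close to a given curve, in as small a dimension as possible.

**THEOREM 5.1 (prescribed shapes).** *Let $\Gamma$ be a path in the closed unit disk, starting at $0$, of length at most $\ell$, where $\ell\ge1$. Let $0<\delta\le1/6$ and $n\ge\exp(C\ell/\delta)$. Then there is a nonderogatory nilpotent $A\in\mathbf M^n$ with $\|A\|\le C$ such that, for $\epsilon=c\delta^2$,*

$$\Gamma\subset\Lambda_\epsilon(A)\subset\{z:\operatorname{dist}(z,\Gamma)<5\delta\}.\tag{5.1}$$

*Proof.* The set $U=\{z:|z|<3,\ \operatorname{dist}(z,\Gamma)>4\delta\}$ contains the annulus $2<|z|<3$. Let $H$ be the space of rational functions that vanish at infinity and have all their poles on $\Gamma$, with the inner product of $L^2(U)$. For $q\in H$, the number $r(q)=\lim_{z\to\infty}zq(z)$ is the mean of $zq(z)$ over the annulus. Hence

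$$(Tq)(z)=zq(z)-r(q)$$

defines an operator on $H$ with $\|T\|\le C$. On $H_n=\operatorname{span}\{z^{-1},\ldots,z^{-n}\}$ it acts as a single nilpotent Jordan block. Let $A$ represent this restriction in an orthonormal basis.

Suppose $\operatorname{dist}(\lambda,\Gamma)=5\delta$, so that $D(\lambda,\delta)\subset U$. For $q\in H_n$, the solution in $H_n$ of $(T-\lambda)p=q$ is

$$p(z)=\frac{q(z)-q(\lambda)}{z-\lambda}.$$

The mean value property gives $|q|\le C\|q\|/\delta$ on the disk $|z-\lambda|\le\delta/2$. By the maximum principle, $|p|\le C\|q\|/\delta^2$ there. Elsewhere, $|p|\le2(|q|+|q(\lambda)|)/\delta$. Thus $\|p\|\le C\|q\|/\delta^2$, and so $g(\lambda)>\epsilon=c\delta^2$ for a suitable $c$. Since $0$ is the only eigenvalue, $\Lambda_\epsilon$ is connected, by Theorem 4.2. The second inclusion in (5.1) follows.

For the first inclusion, write $k_\lambda(z)=1/(z-\lambda)$ and fix a nonzero $\mu\in\Gamma$. Then $Tk_\mu=\mu k_\mu$, and $\|k_\mu\|\ge\sqrt{5\pi}/4$. Let $p$ be the orthogonal projection of $k_\mu$ onto $H_n$, and put $\theta=\|k_\mu-p\|$. The function

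$$\Phi(\lambda)=\frac1\theta\int_Uk_\lambda\,\overline{(k_\mu-p)}$$

is holomorphic where $\operatorname{dist}(\lambda,\Gamma)<4\delta$. Its modulus is at most $3/\delta$ where this distance is at most $2\delta$. By orthogonality, it vanishes to order at least $n$ at zero and satisfies $\Phi(\mu)=\theta$.

Choose points $0=\lambda_0,\ldots,\lambda_J=\mu$ on $\Gamma$, with consecutive distances at most $\delta/2$ and $J\le3\ell/\delta$. Let $m_j$ be the maximum of $\delta|\Phi|/3$ on $|\lambda-\lambda_j|\le\delta/2$. Schwarz's lemma gives $m_0\le4^{-n}$. The three circles theorem, with radii $\delta/2$, $\delta$, and $2\delta$, gives $m_{j+1}\le m_j^{1/2}$. Therefore

$$\theta\le\frac3\delta\,4^{-n/2^J}.$$

Taking the constant in the hypothesis on $n$ large makes $\theta/\delta^2$ as small as we wish. Then $\|p\|\ge1/2$, and

$$g(\mu)\le2\|(T-\mu)p\|=2\|(T-\mu)(p-k_\mu)\|\le C\theta\le\epsilon.\qquad∎$$

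*Example* 1 (serpentine). Fix an integer $m\ge1$ and $0<\delta\le1/(40m)$. Take the vertical segments

$$\operatorname{Re}z=\frac j{2m},\qquad0\le\operatorname{Im}z\le\frac12\qquad(j=0,\ldots,m).$$

Join segment $j$ horizontally to segment $j+1$, at the top when $j$ is even and at the bottom when $j$ is odd. The resulting path $\Gamma$ has length at most $2m$.

Consider any nilpotent matrix $A$ and any $\epsilon$ satisfying (5.1). Its pseudospectrum has area $a\le22m\delta$. For $0\le j<m$, it meets the line $\operatorname{Re}z=(2j+1)/(4m)$ only above height $3/8$ if $j$ is even, and only below height $1/8$ if $j$ is odd. Since $\alpha_\epsilon\ge1/2$, a path from $0$ to a rightmost point $z$ must cross all these lines in turn. Hence

$$d_\epsilon(z)\ge m/4.\tag{5.2}$$

Theorem 5.1 (prescribed shapes) supplies such a matrix with $\nu\le C$ and $\log n\le Cm/\delta$. The bound (4.1) is then at most $Cm$, so it is attained up to a constant for every such $m$ and $\delta$. The case $m=1$ shows that Corollary 4.3 is also sharp.

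Conversely, (5.1) forces $\epsilon\le2$, since $D(0,\epsilon)\subset\Lambda_\epsilon$. Comparing (5.2) with (4.1), we find that any nilpotent matrix satisfying (5.1) for this $\Gamma$ has

$$n\ge\delta\,(\|A\|+2)^{-2}\,e^{cm/\delta}.$$

Thus the exponent $\ell/\delta$ in Theorem 5.1 has the optimal order.

**COROLLARY 5.2 (sharpness).** *For every sufficiently large $n$, there are a nonderogatory nilpotent $A\in\mathbf M^n$ and an $\epsilon>0$, with $\|A\|+\epsilon=1$, such that every rightmost point $z$ of $\Lambda_\epsilon(A)$ satisfies $d_\epsilon(z)\ge c\sqrt{\log n}$.*

*Proof.* In Example 1, take $m=\lfloor c\sqrt{\log n}\rfloor$ and $\delta=1/(40m)$, with $c$ small enough for Theorem 5.1 to apply. Then divide $A$ and $\epsilon$ by $\|A\|+\epsilon\le C$. ∎

## 6. Eigenvalue trajectories

We turn to segments of matrices. Locally, the parameter is a holomorphic function $t=f(z)$ of the eigenvalue, and the eigenvalue moves with speed $1/|f'|$. The next lemma shows that little length accumulates in a disk where $f''/f'$ is nearly constant, however large that constant may be.

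**LEMMA 6.1 (one disk).** *Let $f$ be holomorphic on $D(z_0,4s)$, with $f'$ nowhere zero. Suppose that $\psi=f''/f'$ satisfies*

$$|\psi(z)-\psi(z_0)|\le\frac18\Big(|\psi(z_0)|+\frac1s\Big)\qquad(|z-z_0|\le2s).\tag{6.1}$$

*If $T\subset\mathbf R$ and $\lambda:T\to D(z_0,s)$ are measurable, and $f(\lambda(t))=t$ on $T$, then*

$$\int_T\frac{dt}{|f'(\lambda(t))|}\le25s.$$

*Proof.* By an affine change of $z$, we may assume $z_0=0$, $s=1$, and $\psi(0)=K\ge0$. Let $m$ and $M$ be the minimum and maximum of $|f'|$ on the closed unit disk. If $K\le1$, then $M/m\le e^{5/2}$ and $T$ has diameter at most $2M$. The integral is then at most $2e^{5/2}<25$.

If $K>1$, then $|\psi-K|\le K/4$ for $|z|\le2$, so $\log(M/m)\le5K/2$. The segment from $-2$ to a point $z$ of the unit disk makes an angle at most $\pi/6$ with the real axis. Along it, $\log|f'|$ therefore increases at rate at least $K/2$. Integrating $f'$ gives

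$$|f(z)-f(-2)|\le2|f'(z)|/K.$$

With $t_0=\operatorname{Re}f(-2)$, every $t\in T$ thus satisfies $|t-t_0|\le2M/K$ and $|f'(\lambda(t))|\ge\max\{m,K|t-t_0|/2\}$. The integral is at most

$$2\int_0^{2M/K}\frac{dx}{\max\{m,Kx/2\}}=\frac4K\Big(1+\log\frac Mm\Big)\le14.\qquad∎$$

We now count the disks where (6.1) fails. Suppose $\operatorname{rank}E\le k\le n$. The polynomial $\det(zI-A-tE)$ is monic of degree $n$ in $z$ and has degree at most $k$ in $t$. Let $X$ be the disjoint union of the compact Riemann surfaces of its distinct irreducible factors that involve $t$. The *degree* of a meromorphic function on $X$ is its number of poles, with multiplicity. The functions $z$ and $t$ are nonconstant on each component, and have degrees at most $k$ and $n$, respectively.

A factor of bidegree $(n_i,k_i)$ has genus at most $(n_i-1)(k_i-1)$. By the Riemann–Hurwitz formula, $z$ and $t$ each have total ramification at most $2nk$. Call a point of $X$ *special* if it is a ramification point of $z$ or $t$, or a pole of $t$. With multiplicity, there are at most $5nk$ special points. Define

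$$f_1=\frac{dt}{dz},\qquad\psi=\frac1{f_1}\frac{df_1}{dz}.$$

Poles of $f_1$ arise only from poles of $dt$ and zeros of $dz$. Poles of $\psi$ arise only from the simple poles of $df_1/f_1$ and zeros of $dz$. Hence

$$\deg f_1\le4nk,\qquad\deg\psi\le10nk.\tag{6.2}$$

Let $Q$ be a half-open dyadic subsquare of $[0,1)^2$, with side $s$ and center $z_Q$. A *cell* over $Q$ is a component of the inverse image of $D(z_Q,4s)$ under $z:X\to\mathbf C\cup\{\infty\}$. Its *side* is $s$, and its *degree* is the number of times it covers the disk. The degrees of the cells over $Q$ sum to at most $k$, and each point of $X$ lies in at most $C$ cells of a given side.

A cell is *plain* if it contains no special point. It then has degree one, and on it $t=f(z)$, with $f$ holomorphic and $f'$ nowhere zero. A cell is *good* if it is plain and satisfies (6.1) with $z_0=z_Q$. Otherwise it is *bad*.

**LEMMA 6.2 (bad cells).** *The sum $B(s)$ of the degrees of the bad cells of side $s$ satisfies*

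$$B(s)\le Cnk\min\{k,\log2n\}.$$

*Proof.* On a cell of degree $d$, the function $z$ has total ramification at least $d-1$. The degree of a cell that is not plain is therefore at most twice its number of special points, and such cells contribute at most $Cnk$. Let $b$ be the number of plain bad cells. We estimate $b$ in two ways.

*First estimate.* On a plain bad cell, put $u(\zeta)=s\psi(z_Q+s\zeta)$. For $2<r<3$, the image under $u$ of the circle $|\zeta|=r$ has length at least $1/21$ in the metric $|dw|/(1+|w|)$. Otherwise it lies in $D(w_0,(1+|w_0|)/20)$, where $w_0$ is any of its points. By the maximum principle, so does the image of the enclosed disk. This gives $|u-u(0)|\le\frac2{19}(1+|u(0)|)$ there, which would make the cell good. The Cauchy–Schwarz inequality now yields

$$\int_{D(0,3)}\frac{|u'|^2}{(1+|u|)^2}\ge c.\tag{6.3}$$

By (6.2), $f'$ takes each value at most $4nk$ times. The image of $\log f'$ therefore contains no disk of radius greater than $Cnk$. Bloch's theorem, applied on disks of radius $s$, shows that $|u|\le Cnk$ on $D(0,3)$.

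Sum (6.3) over the plain bad cells, and change variables to $w=s\psi$. Using (6.2) and the bounded overlap of the cells, we obtain

$$b\le Cnk\int_{|w|\le Cnk}(1+|w|)^{-2}\le Cnk\log2n.$$

*Second estimate.* Let $k'=\deg z$. List the values of $f_1$ over a generic point $z$ as $w_1,\ldots,w_{k'}$, in order of decreasing modulus, and let $\psi'_j$ be the corresponding values of $d\psi/dz$. Let $q$ be the monic polynomial whose zeros are the finite $z$-coordinates of the poles of $f_1$, repeated according to the orders of these poles. Put

$$V_j=\log|q\,w_1\cdots w_j|\qquad(0\le j\le k').$$

Outside a finite set, $V_j$ is locally a maximum of finitely many harmonic functions. The factor $q$ makes it locally bounded above, so it extends subharmonically to $\mathbf C$. By (6.2), $V_j\le4nk\log|z|+O(1)$ at infinity. Its Riesz measure $\mu_j$ thus has mass at most $4nk$.

Two harmonic functions on a disk either coincide or agree only on a closed null set. So, on an open set of full measure, the ordering of the branches can be kept fixed locally. There each $V_j$ is harmonic, and the Hadamard representation gives

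$$\psi'_j(z)=2\frac{\partial^2}{\partial z^2}(V_j-V_{j-1})=-\int\frac{d(\mu_j-\mu_{j-1})(w)}{(z-w)^2}.$$

By (2.1), $|\{|\psi'_j|>x^2\}|\le Cnk/x^2$. Integrating over $x>1/(8s)$ and summing over $j$, we find

$$\sum_{j=1}^{k'}\int_{\mathbf C}\Big(|\psi'_j|^{1/2}-\frac1{8s}\Big)_+\le Cnk^2s.\tag{6.4}$$

On a plain bad cell, $|\psi'(z_1)|>1/(16s^2)$ at some point with $|z_1-z_Q|\le2s$. Since $|\psi'|^{1/2}$ is subharmonic, the part of the cell over $D(z_1,s)$ contributes at least $\pi s/8$ to the left side of (6.4). Bounded overlap gives $b\le Cnk^2$. ∎

**THEOREM 6.3 (trajectory length).** *Let $A,E\in\mathbf M^n$, with $\operatorname{rank}E\le k$ and $1\le k\le n$. Any trajectory of $A+tE$ that stays in a disk of radius $\rho$ has length at most*

$$C\rho\,k\sqrt{n\min\{k,\log2n\}}.$$

*Proof.* After shifting and scaling, it suffices to treat a trajectory $\lambda$ in $[0,1)^2$. For all but finitely many $t$, the function $\lambda$ is analytic near $t$, and either it is locally constant or $(\lambda(t),t)$ determines a nonspecial point $x(t)\in X$. The length is the integral of $|\lambda'|$ over parameters of the second kind.

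For such a parameter and each dyadic $s\le1$, consider the cell that contains $x(t)$ and lies over the square of side $s$ containing $\lambda(t)$. These cells are nested, and they are good for small $s$. Assign $t$ to the largest good one. On that cell $\lambda'(t)=1/f'(\lambda(t))$. By Lemma 6.1 (one disk), the parameters assigned to a cell of side $s$ contribute length at most $25s$.

At most $k$ cells of side one are used. Every other cell used lies in a bad cell of twice its side, over the parent square. A bad cell of degree $d$ accounts for at most $4d$ of them. The length is therefore at most $C(k+\sum_ssB(s))$, where $s$ runs over the dyadic scales.

There are $s^{-2}$ squares of side $s$, so $B(s)\le k/s^2$. If $N$ denotes the bound in Lemma 6.2 (bad cells), then

$$\sum_ssB(s)\le\sum_s\min\{k/s,\ Ns\}\le C\sqrt{kN}.$$

This proves the theorem. ∎

When $\|A\|,\|E\|\le1$ we can take $\rho=2$, which gives the upper bound in (1.1). We also obtain a companion to Theorem 4.2 that does not involve $\|A\|$.

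**COROLLARY 6.4 (minimal perturbations).** *Every $z_0\in\Lambda_\epsilon$ satisfies $d_\epsilon(z_0)\le C\sqrt n\,\operatorname{diam}\Lambda_\epsilon$.*

*Proof.* Choose unit vectors $u,v$ with $(A-z_0I)v=g(z_0)u$, and put $E=-g(z_0)uv^*$. Then $z_0\in\Lambda(A+E)$, so some trajectory of $A+tE$ ends at $z_0$. This trajectory stays in $\Lambda_\epsilon$, and Theorem 6.3 applies with $k=1$. ∎

## 7. Long trajectories

It remains to prove the lower bound in (1.1). We first show that any polynomial equation in $z$ and $t$, after a small modification, describes eigenvalues of a matrix segment of bounded norm.

**LEMMA 7.1 (realization).** *Let $P(z,t)$ have degree at most $d$ in $z$ and at most $k$ in $t$, where $k\ge1$. Let $m$ be an integer with*

$$2^m\ge4^{d+1}6^{k+1}(1+\|P\|_1).$$

*Then there are $A,E\in\mathbf M^{m+k+1}$, with $\|A\|\le5$, $\|E\|=1$, and $\operatorname{rank}E=k$, such that*

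$$P(z,t)+(z/2)^m=0\ \text{ and }\ z\ne2\quad\Rightarrow\quad z\in\Lambda(A+tE).$$

*Proof.* Put $\beta=2^{2-m}$. Let $S\in\mathbf M^m$ have entries $4$ on the superdiagonal, $\beta$ in the lower left corner, and zero elsewhere. For $y(z)=((z/4)^i)_{i=0}^{m-1}$, the vector $(S-zI)y(z)$ vanishes except for its last entry, which is $\beta(1-(z/2)^m)$.

Write $1+P=\sum_{j=0}^kp_j(z)t^j$. Since $m\ge d+k+2$, there is a $(k+1)\times m$ matrix $Y$ with

$$(Yy(z))_j=\beta\,p_j(z)(2-z)^{j+1}\qquad(0\le j\le k).$$

The moduli of its entries sum to at most $\beta4^d6^{k+1}(1+\|P\|_1)\le1$. Let $N\in\mathbf M^{k+1}$ be the upper triangular nilpotent Jordan block. Let $Z$ be the $m\times(k+1)$ matrix whose only nonzero entry is a $1$ in the lower left corner. The matrices

$$A=\begin{bmatrix}S&-Z\\-Y&2I\end{bmatrix},\qquad E=\begin{bmatrix}0&0\\0&-N\end{bmatrix}$$

have the stated norms and rank. The first entry of $x=((2-z)I-tN)^{-1}Yy(z)$ is $\beta(1+P(z,t))$. If $P(z,t)=-(z/2)^m$, it follows that $(S-zI)y(z)=Zx$. Hence $(y(z),x)$ is an eigenvector of $A+tE$ for the eigenvalue $z$. ∎

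We next describe the route to be followed. Let $M\ge4$ be a power of two. Hilbert's ordering lists the grid $\{0,\ldots,M-1\}^2\subset\mathbf C$ as $\gamma(0),\ldots,\gamma(M^2-1)$. Consecutive points are at distance one, and the points of each aligned $2^i\times2^i$ block appear consecutively. Extend $\gamma$ linearly between integers, and by constants outside $[0,M^2-1]$. Since nonconsecutive edges have no common vertex,

$$|\gamma(x)-\gamma(x')|\ge\min\{|x-x'|/\sqrt2,\ 1\}\qquad(0\le x,x'\le M^2-1).\tag{7.1}$$

**LEMMA 7.2 (analytic tube).** *There are an absolute constant $\kappa\in(0,1/100)$ and, for each $M$, an entire function $\varphi$ such that*

$$|\varphi(\zeta)-\gamma(\operatorname{Re}\zeta)|\le\frac1{50},\qquad|\varphi'(\zeta)|\le2,\qquad|\varphi(\zeta)-\varphi(\zeta')|\ge\min\Big\{\frac{|\zeta-\zeta'|}2,\frac18\Big\}$$

*for all $\zeta,\zeta'$ in the rectangle $\Pi=\{1\le\operatorname{Re}\zeta\le M^2-2,\ |\operatorname{Im}\zeta|\le8\kappa\}$.*

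*Proof.* Let $\varphi$ be the convolution of $\gamma$ with the centered Gaussian density of standard deviation $1/100$. On the real axis, $|\varphi-\gamma|\le1/100$ and $|\varphi'|\le1$. Moreover, $|\varphi''|\le C$ for $|\operatorname{Im}\zeta|\le1$. The first two inequalities follow when $\kappa$ is small.

For an integer $1\le j\le M^2-2$, let $e_j$ be the unit complex number in the direction of $\gamma(j+1)-\gamma(j-1)$. Then $\operatorname{Re}(\bar e_j\gamma')\ge1/\sqrt2$ almost everywhere on $(j-1,j+1)$. Chebyshev's inequality gives $\operatorname{Re}(\bar e_j\varphi'(x))\ge0.7$ for real $x$ with $|x-j|\le3/4$. For small $\kappa$, it follows that

$$\operatorname{Re}(\bar e_j\varphi'(\zeta))\ge1/2\qquad(|\operatorname{Re}\zeta-j|\le3/4,\ |\operatorname{Im}\zeta|\le8\kappa).$$

Integrating along a segment proves the third inequality when $|\operatorname{Re}(\zeta-\zeta')|\le1/4$. In the remaining case, (7.1) gives $|\varphi(\zeta)-\varphi(\zeta')|\ge1/(4\sqrt2)-2/50>1/8$. ∎

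Put $J=[2,M^2-3]$, and let $\Gamma_r$ be the set of points at distance at most $r$ from $\varphi(J)$. By the lemma, $\varphi$ is injective on $\Pi$, and $\varphi(D(x,8\kappa))$ contains $D(\varphi(x),4\kappa)$ for each $x\in J$. The inverse $\omega$ of $\varphi|_\Pi$ is therefore holomorphic near $\Gamma_{3\kappa}$, with $|\omega'|\le2$.

Neighboring parts of the tube can carry very different values of $\omega$. In Hilbert's ordering large differences are rare, and this allows us to approximate $\omega$ using a bounded number of poles per grid point on average.

**LEMMA 7.3 (rational approximation).** *There are polynomials $p$ and $q$ of degree at most $CM^2$, with $\|p\|_1+\|q\|_1\le e^{CM^2}$, such that for $z\in\Gamma_\kappa$ and $w=z/(4M)$,*

$$|q(w)|\ge e^{-CM^2}\qquad\text{and}\qquad\Big|\frac{p(w)}{q(w)}-\omega(z)\Big|\le\frac\kappa4.$$

*Proof.* Give the lattice point $\gamma(j)$ the label $j$, and all other lattice points the label zero. Let $F_0$ interpolate the labels bilinearly. For each unit lattice square $Q\subset[-1,M]^2$, let $\Delta_Q$ be $2$ plus the difference between its largest and smallest corner labels.

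For $2^i\le M$, at most $CM^2/2^i$ of these squares fail to have all their corners in one aligned $2^i\times2^i$ block. The others have $\Delta_Q\le4^i+2$, and every square has $\Delta_Q\le M^2+2$. Hence

$$\sum_Q(\log\Delta_Q)^2\le CM^2\sum_{i\ge0}(i+1)^22^{-i}\le CM^2.\tag{7.2}$$

If $z\in Q\cap\Gamma_{3\kappa}$, then $\gamma(\operatorname{Re}\omega(z))$ is within $1/50$ of $Q$. The edge containing this point thus shares a vertex with $Q$, and so $|\omega(z)-F_0(z)|\le\Delta_Q$. Take a cutoff $0\le\chi\le1$, with Lipschitz constant $1/\kappa$, equal to one on $\Gamma_{2\kappa}$ and to zero outside $\Gamma_{3\kappa}$. The function

$$F=F_0+\chi\,(\omega-F_0)$$

is Lipschitz and supported in $[-1,M]^2$. It equals $\omega$ on $\Gamma_{2\kappa}$ and satisfies $|\nabla F|\le C\Delta_Q$ on $Q$. The Cauchy–Pompeiu formula expresses it as an area integral in $\zeta$:

$$F(z)=\frac1\pi\int\frac{\bar\partial F(\zeta)}{z-\zeta}.\tag{7.3}$$

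Divide each $Q$ into a fixed number of equal subsquares of diameter at most $\kappa/4$. Discard those contained in $\Gamma_{2\kappa}$, since they contribute nothing to (7.3). The center $\xi$ of any remaining subsquare is at distance at least $\kappa/2$ from $\Gamma_\kappa$. On that subsquare, replace the kernel $1/(z-\zeta)$ by

$$\sum_{i=0}^{m_\xi-1}\frac{(\zeta-\xi)^i}{(z-\xi)^{i+1}},\qquad m_\xi=m_0+\lceil\log_2\Delta_Q\rceil,$$

where $m_0\ge2$ is an integer. This turns (7.3) into a rational function $f$. For $z\in\Gamma_\kappa$, the error in the kernel is at most $C2^{-m_\xi}|z-\xi|^{-3}$. The centers lie on a lattice of fixed spacing, so

$$|f(z)-\omega(z)|\le C2^{-m_0}\sum_\xi|z-\xi|^{-3}\le C2^{-m_0}.$$

We fix the absolute constant $m_0$ to make this at most $\kappa/4$. Then (7.2) gives $\sum m_\xi\le\sum m_\xi^2\le CM^2$.

Define the polynomials

$$q(w)=\prod_\xi\Big(w-\frac\xi{4M}\Big)^{m_\xi},\qquad p(w)=q(w)f(4Mw).$$

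Both have degree at most $CM^2$. The zeros of $q$ lie in $D(0,1/2)$, and $|f(4Mw)|\le CM^4$ on the unit circle. Cauchy's estimates give the bound on the coefficients. Finally, for $z\in\Gamma_\kappa$,

$$-\log|q(w)|\le\Big(\sum_\xi m_\xi^2\Big)^{1/2}\Big(\sum_\xi\log^2\frac{4M}{|z-\xi|}\Big)^{1/2}\le CM^2.$$

Here we used that the distances $|z-\xi|$ lie in $[\kappa/2,4M]$, and that at most $Cr^2$ of them are less than $r$. ∎

**THEOREM 7.4 (long trajectories).** *For $1\le k\le n$, there are $A,E\in\mathbf M^n$, with $\|A\|,\|E\|\le1$ and $\operatorname{rank}E\le k$, such that some trajectory of $A+tE$ has length at least $ck\sqrt n$.*

*Proof.* First fix $M$ and $k$. Let $\theta(t)$ be the Chebyshev polynomial $T_k(2t-1)$ followed by the increasing affine map from $[-1,1]$ onto $J$. As $t$ runs through $[0,1]$, the value $\theta(t)$ traverses $J$ exactly $k$ times. Also $\|\theta\|_1\le CM^26^k$.

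With $p$ and $q$ from Lemma 7.3 (rational approximation), put

$$P(w,t)=p(w)-\theta(t)q(w).$$

We can choose $m\le C(M^2+k)$ so that Lemma 7.1 (realization) applies to $P$, and so that $2^{-m}<\kappa|q(w)|/4$ whenever $4Mw\in\Gamma_\kappa$. Since $|w|\le1$ there, the function

$$h(z)=\frac{p(w)+(w/2)^m}{q(w)},\qquad w=\frac z{4M},$$

satisfies $|h-\omega|<\kappa/2$ on $\Gamma_\kappa$.

For $x\in J$, the map $\varphi$ sends the disk $|\zeta-x|\le\kappa/2$ into $\Gamma_\kappa$, so $|h(\varphi(\zeta))-\zeta|<\kappa/2$ on that disk. By Rouché's theorem, the equation $h(\varphi(\zeta))=x$ has exactly one solution $\zeta(x)$ there. Uniqueness and compactness make $\zeta(x)$ continuous in $x$. The function

$$\lambda(t)=\frac{\varphi(\zeta(\theta(t)))}{4M}$$

is thus continuous and satisfies $P(\lambda(t),t)+(\lambda(t)/2)^m=0$. It is therefore a trajectory for the matrices of Lemma 7.1.

For each integer $j\in J$, the point $\varphi(\zeta(j))$ lies within $1/4$ of $\gamma(j)$. Hence $\lambda$ has length at least

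$$\frac{k(M^2-5)}{8M}\ge\frac{kM}{16}.$$

Dividing both matrices by $5$ gives norms at most one and a trajectory of length at least $kM/80$. The matrices have order at most $C_0(M^2+k)$, for an absolute constant $C_0$.

Now let $n$ and $k$ be given. If $n\ge32C_0$, take $M$ to be the largest power of two with $C_0M^2\le n/2$. Apply the construction with $\min\{k,\lfloor n/(2C_0)\rfloor\}\ge ck$ in place of $k$, and pad the matrices with zeros. If $n<32C_0$, take $A=0$ and let $E$ be an orthogonal projection of rank one. The trajectory $\lambda(t)=t$ then suffices, after decreasing $c$. ∎

Theorems 6.3 and 7.4 together prove (1.1).
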